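\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\tto}{\Rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\rsc}{\rho_{\mathrm{sc}}}
\newcommand{\msc}{m_{\mathrm{sc}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pr}[1]{[\![#1]\!]}
\newcommand{\BL}[1]{\|#1\|_{\mathrm{BL}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\I}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
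\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[From global to local spectral laws]{From Global to Local Spectral Laws
under the Lindeberg Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random Hermitian matrices in which every off-diagonal entry has mean
zero given the other entries. Matrices with independent centered entries of
arbitrary variances are a special case. Under the Lindeberg condition, we show
that if the empirical spectral distribution converges in probability to a
nonrandom limit, then a local law holds at every nonzero energy. It holds on all
scales much larger than the rate in the Lindeberg condition, and this threshold
cannot be lowered in general. In particular, when the squared row norms are
uniformly integrable, the local semicircle law holds away from the origin on
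these scales if and only if the row norms are close to one on average.
The proof rests on a dimension-free bound for the derivative of the resolvent,
which needs no assumption on the variance profile. The same bound shows that
most eigenvectors with eigenvalues in a fixed compact set avoiding the origin
are delocalized.
\end{abstract}
\maketitle

\section{Introduction}

For each $n\in\N$, let $W_n=(w_{ij})_{i,j=1}^n$ be a random Hermitian matrix
with square integrable entries. Its \emph{empirical spectral distribution}
$\mu_{W_n}$ puts mass $1/n$ at each eigenvalue.
For $i\ne j$, let $\cF_{ij}$ be the $\sigma$-field generated by all entries
other than $w_{ij}$ and $w_{ji}$. We say that $W_n$ is
\emph{conditionally centered} if
\[ \E[w_{ij}\mid\cF_{ij}]=0 \qquad\text{for all $i\ne j$.} \]
This condition is taken from G\"otze, Naumov, and Tikhomirov \cite{GNT15}.
It holds if the upper triangular entries are independent and centered. It also
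holds if they are obtained from arbitrary, possibly dependent, random variables
by attaching independent fair signs.

The \emph{semicircle distribution} $\musc$ has the density
$\rsc(x):=\frac1{2\pi}\sqrt{(4-x^2)_+}$. Wigner \cite{Wig58} found it as the
limit of the spectrum for independent entries of variance $1/n$. Pastur
\cite{Pas73} replaced Wigner's moment assumptions by the
\emph{Lindeberg condition}
\begin{equation}\label{eq:lind}
\frac1n\sum_{i,j=1}^n\E[|w_{ij}|^2;|w_{ij}|>\eps]\to0
\qquad\text{for all $\eps>0$.}
\end{equation}
For unequal variances, sufficient conditions were given in \cite{GNT15}, and
Chin obtained the following characterization. We write $\tto$ for weak
convergence, and
\[ R_i:=\sum_{j=1}^n|w_{ij}|^2. \]

\begin{theorem}[global semicircle law, \cite{Chi21}]\label{thm:chin}
Let $W_n$ have independent centered upper triangular entries satisfying
\eqref{eq:lind}, and assume that
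\begin{equation}\label{eq:margin}
\frac1n\sum_{i\in J_n}\E R_i\to0
\qquad\text{whenever $J_n\subset\{1,\ldots,n\}$ and $|J_n|/n\to0$.}
\end{equation}
Then $\E\mu_{W_n}\tto\musc$ is equivalent to
\begin{equation}\label{eq:row_var}
\frac1n\sum_{i=1}^n|\E R_i-1|\to0.
\end{equation}
\end{theorem}

Weak convergence counts eigenvalues in intervals of fixed length.
This paper is about shrinking intervals. Given a function $\rho$ on
$\R\setminus\{0\}$ and positive numbers $\eta_n\to0$, we say that the
\emph{local law with density $\rho$ holds on the scale $\eta_n$} if
\begin{equation}\label{eq:local}
\sup_{x\in K}\E\biggl|\frac{\mu_{W_n}([x-\eta_n,x+\eta_n])}{2\eta_n}-\rho(x)
\biggr|\to0\qquad\text{for all compact $K\subset\R\setminus\{0\}$.}
\end{equation}

Local laws are known under much stronger hypotheses than those of
Theorem~\ref{thm:chin}. Erd\H{o}s, Schlein, and Yau \cite{ESY10} reached all
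scales $\eta_n\gg1/n$ for i.i.d.\ entries with light tails.
Erd\H{o}s, Knowles, Yau, and Yin \cite{EKYY13} treated independent entries whose
variances $s_{ij}$ form a doubly stochastic matrix and satisfy
$s_{ij}\le1/M\le n^{-c}$. With bounds on all moments of the normalized entries,
they reached the scale $n^{o(1)}/M$ away from $0$ and $\pm2$.
Ajanki, Erd\H{o}s, and Kr\"uger \cite{AEK17} removed stochasticity. They
described the local density through the \emph{quadratic vector equation}
\begin{equation}\label{eq:qve}
-\frac1{m_i(z)}=z+\sum_{j=1}^ns_{ij}m_j(z),\qquad i=1,\ldots,n,
\end{equation}
where $z$ and $m_i(z)$ lie in the upper half-plane $\HH$. Besides moment bounds,
they assume that $s_{ij}\le C/n$, that a fixed power of $(s_{ij})$ has all
entries at least $c/n$, and that the $m_i$ are uniformly bounded.
The resolvent comparisons of \cite{BBvH23,BvH24} apply to arbitrary variance
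profiles, but their errors contain high powers of $1/\im z$, and they do not
reach the scale $1/M$.

Some extra hypothesis might seem unavoidable. Condition \eqref{eq:row_var} comes
with no rate, so it leaves a set of $o(n)$ rows almost unrestricted. These rows
can far outnumber the eigenvalues in a short interval.
We show that they nevertheless cannot affect the local density at any nonzero
energy. All that matters is the rate in \eqref{eq:lind}, which we measure by the
\emph{Lindeberg scale}
\[
\Lambda_n:=\inf_{\eps>0}\biggl(\eps^2+
\frac1n\sum_{i,j=1}^n\E[|w_{ij}|^2;|w_{ij}|>\eps]\biggr).
\]
Condition \eqref{eq:lind} says exactly that $\Lambda_n\to0$.
If $|w_{ij}|^2\le1/M$, then $\Lambda_n\le1/M$. If $\E\tr W_n^2\le n$ and
$\E|w_{ij}|^p\le CM^{1-p/2}\E|w_{ij}|^2$ for some $p>2$, then
$\Lambda_n=O(M^{-1+2/p})$. Our main result is the following.

\begin{theorem}[global implies local]\label{thm:local}
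Let $(W_n)_{n\in\N}$ be conditionally centered and satisfy \eqref{eq:lind}.
Suppose that $\mu_{W_n}\tto\mu$ in probability for a nonrandom probability
measure $\mu$. Then $\mu$ has a locally $1/3$-H\"older continuous density $\rho$
on $\R\setminus\{0\}$, and the local law \eqref{eq:local} holds on every scale
$\eta_n\to0$ with $\Lambda_n/\eta_n\to0$.
\end{theorem}

The set $K$ in \eqref{eq:local} may contain edges, cusps, and gaps of $\rho$.
No logarithm is lost, and $\Lambda_n$ may tend to $0$ arbitrarily slowly.
For the semicircle distribution we obtain a local form of
Theorem~\ref{thm:chin}, in which independence is not needed.

\begin{corollary}[characterization of the local semicircle law]\label{cor:sc}
Let $(W_n)_{n\in\N}$ be conditionally centered and satisfy \eqref{eq:lind} and
\begin{equation}\label{eq:ui}
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E[R_i;R_i>L]=0.
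\end{equation}
Then the following are equivalent:
\begin{enumerate}
\item $\frac1n\sum_{i=1}^n\E|R_i-1|\to0$.
\item $\E\mu_{W_n}\tto\musc$.
\item The local law \eqref{eq:local} with density $\rsc$ holds on every scale
$\eta_n\to0$ with $\Lambda_n/\eta_n\to0$.
\end{enumerate}
Under the hypotheses of Theorem~\ref{thm:chin}, condition \eqref{eq:ui} holds,
and these statements are also equivalent to \eqref{eq:row_var}.
\end{corollary}

\begin{remark}[sharpness]\label{rem:sharp}
Let $Y_N$ be a symmetric $N\times N$ matrix with independent upper triangular
entries $\pm N^{-1/2}$, where the signs are fair.
\begin{enumerate}
\item The scale cannot be lowered. Let $1\le k_n=o(n)$, and let $W_n$ be the
direct sum of $Y_{n-2k_n}$ and $k_n$ independent blocks
$\pm\bigl(\begin{smallmatrix}0&3\\3&0\end{smallmatrix}\bigr)$.
The hypotheses and condition (1) of Corollary~\ref{cor:sc} hold, and $\Lambda_n$
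is of order $k_n/n$. Since $\mu_{W_n}(\{3\})\ge k_n/n$ and $\rsc(3)=0$, the local
law holds on a scale $\eta_n$ \emph{only if} $\Lambda_n/\eta_n\to0$.
\item The origin has to be excluded. Let $W_n$ be the direct sum of $Y_{n-k_n}$
and a zero matrix of size $k_n\sim n/\log n$. Condition (1) holds and
$\Lambda_n=O(1/n)$, but $\mu_{W_n}$ has an atom of mass at least $k_n/n$ at $0$.
\end{enumerate}
\end{remark}

Theorem~\ref{thm:local} comes from an inequality for a single matrix. Let
$G(z):=(W_n-z)^{-1}$, so that $G'=G^2$. Throughout, $C$ denotes an absolute
constant and $C_\kappa$ a constant depending only on $\kappa$.
Their values may change from line to line.

\begin{theorem}[regularity of the resolvent]\label{thm:reg}
Let $W_n$ be conditionally centered. If $z=x+\ii\eta\in\HH$ satisfies $x\ne0$
and $|x|\eta\ge\Lambda_n$, then
\begin{equation}\label{eq:wegner}
\frac1n\sum_{i=1}^n\E\im G_{ii}(z)\le\frac C{|x|}
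\end{equation}
and
\begin{equation}\label{eq:reg}
\frac\eta n\sum_{i=1}^n\E|G_{ii}'(z)|\le\frac C{|x|}
\biggl[\Bigl(\frac\eta{|x|}\Bigr)^{1/3}
+\Bigl(\frac{\Lambda_n}{|x|\eta}\Bigr)^{1/8}\biggr].
\end{equation}
\end{theorem}

Neither $n$ nor the row norms appear on the right sides.
For example, attach independent fair signs to the edges of any simple graph on
$n$ vertices. By \eqref{eq:wegner}, for every $x>0$ the signed adjacency matrix
has on average at most $Cn/x^2$ eigenvalues in $[x-1/x,x+1/x]$, whatever the
degrees are. Disjoint stars with $x^2$ leaves show that this is the correct
order.

Theorem~\ref{thm:reg} also gives a local law with a rate, in which no limit is
assumed to exist. For every symmetric matrix $S=(s_{ij})$ with nonnegative
entries, \eqref{eq:qve} has a unique solution in $\HH^n$, and each $m_i$ is the
Stieltjes transform of a probability measure \cite[Theorem~2.1]{AEK19}.

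\begin{theorem}[local law, quantitative version]\label{thm:qve}
Let $W_n$ be conditionally centered with $\E\tr W_n^2\le n$, and let $m$ solve
\eqref{eq:qve} with $s_{ij}=|w_{ij}|^2$. If $z=x+\ii\eta\in\HH$ satisfies
$|x|\ge\kappa>0$ and $\Lambda_n/\kappa\le\eta\le1$, then
\[
\frac1n\sum_{i=1}^n\E|G_{ii}(z)-m_i(z)|\le
C_\kappa\biggl[\Bigl(\frac{\Lambda_n}\eta\Bigr)^{1/8}+\Lambda_n^{1/40}\biggr].
\]
If the upper triangular entries are independent, then the same bound holds with
$s_{ij}=\E|w_{ij}|^2$.
\end{theorem}

Finally, most eigenvectors with eigenvalues of order one are spread over at least
of order $1/\Lambda_n$ coordinates. Direct sums of independent copies of $Y_M$
show that this order cannot be improved in general.

\begin{corollary}[delocalization]\label{cor:deloc}
Let $W_n$ be conditionally centered, with eigenvalues
$\lambda_1,\ldots,\lambda_n$ and a measurably chosen orthonormal eigenbasis
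$\psi_1,\ldots,\psi_n$. For all $0<\kappa<1$ and $N\ge1$,
\[
\E\Biggl[\frac1n\sum_{k:\,\kappa\le|\lambda_k|\le1/\kappa}\ \sum_{i=1}^n
|\psi_k(i)|^2\I\{|\psi_k(i)|^2>N\Lambda_n\}\Biggr]\le C_\kappa N^{-1/11}.
\]
\end{corollary}

\begin{remark}
\begin{enumerate}
\item Where \cite{EKYY13,AEK17} apply, they give smaller errors than
Theorem~\ref{thm:qve}, for each entry of $G$ and with high probability.
Our bounds are in expectation and averaged over $i$. We do not claim that the
exponents $1/8$, $1/40$, and $1/11$ are optimal.
\item Remark~\ref{rem:sharp} concerns the worst case. Particular models satisfy
local laws below the Lindeberg scale; see \cite{Agg19} for entries with
comparable variances and $2+\eps$ moments.
\item For the solution of \eqref{eq:qve}, the H\"older exponent $1/3$ was
obtained in \cite[Theorem~2.4]{AEK19} under primitivity and boundedness
assumptions. It is attained at cusps \cite[Section~11.6]{AEK19}.
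\end{enumerate}
\end{remark}

The usual proof of a local law decreases $\eta$ step by step, and uses stability
of \eqref{eq:qve} to keep $G_{ii}$ close to $m_i$. Under our hypotheses the
required stability bounds are not available. Instead we prove \eqref{eq:reg} at
one fixed $z$, without reference to $m$. Since the right side of \eqref{eq:reg}
is summable over dyadic values of $\eta$ between $\Lambda_n$ and $1$, the
diagonal of $G$ hardly changes between the global and the local scales.
The matrix $F$ in our argument is the random analogue of the operator $F$ of
\cite{AEK19}. The expansion in one entry goes back to \cite{KKP96}; here we need
a version that stays valid when the resolvent is large.

Section~\ref{sec:approx} proves a derivative bound for any family of Stieltjes
transforms that solves \eqref{eq:qve} in a weak approximate sense.
Section~\ref{sec:entry} shows that the diagonal of $G$ is such a family, which
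gives Theorem~\ref{thm:reg}.
In Section~\ref{sec:local} we deduce Theorem~\ref{thm:local} and
Corollary~\ref{cor:deloc}.
Theorem~\ref{thm:qve} is proved in Section~\ref{sec:qve}, and
Corollary~\ref{cor:sc} in Section~\ref{sec:sc}.
Appendix~\ref{app:trunc} contains a truncation lemma.

\section{Proof of regularity for approximate solutions}\label{sec:approx}

For a vector $a\in\CC^n$, put $\av a:=\frac1n\sum_ia_i$. Products and absolute
values of vectors are taken entrywise. By a \emph{Stieltjes transform} we mean a
function $g(z)=\int(t-z)^{-1}\nu(dt)$, where $\nu$ is a probability measure.
At $z=x+\ii\eta\in\HH$ it satisfies
\begin{equation}\label{eq:stieltjes}
\eta|g|^2\le\im g,\qquad\eta|g'|\le\im g,\qquad\eta|g|\le1,
\end{equation}
and $\eta\im g(x+\ii\eta)$ is nondecreasing in $\eta$.

Fix $z$ in this section and the next. For $f$ holomorphic near $z$, let
\[ \|f\|:=|f(z)|+\eta|f'(z)|. \]
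This seminorm satisfies $\|f_1f_2\|\le\|f_1\|\|f_2\|$.
To a Stieltjes transform $g$ we attach the point
\[
\chi(g):=\Bigl(\frac{g(z)}{|g(z)|},\frac{\eta g'(z)}{|g(z)|}\Bigr)
\in\cK:=\{(u,\beta)\in\CC^2:|u|=1,\ \im u>0,\ |\beta|\le\im u\}.
\]
Give $\cK$ the $\ell^1$ metric of $\CC^2$. For $\phi\colon\cK\to\CC$, let
$\BL\phi$ be the sum of $\sup|\phi|$ and the Lipschitz constant of $\phi$.

Let $g_1,\ldots,g_n$ be random Stieltjes transforms, and write
$\phi_i:=\phi(\chi(g_i))$. We call $g$ a
\emph{$\tau$-approximate solution at $z$} if there is a bounded random symmetric
matrix $(s_{ij})$ with nonnegative entries such that the functions
\[ r_i(\omega):=1+\omega g_i(\omega)+\sum_{j}s_{ij}g_i(\omega)g_j(\omega),
\qquad\omega\in\HH, \]
satisfy
\begin{equation}\label{eq:approx}
\biggl\|\frac1n\sum_i\E[\phi_ir_i]\biggr\|\le\tau\BL\phi
\qquad\text{for all bounded Lipschitz $\phi\colon\cK\to\CC$.}
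\end{equation}
The numbers $\phi_i$ and $s_{ij}$ may depend on the fixed point $z$, but they are
constant in $\omega$ and are not differentiated in \eqref{eq:approx}.

\begin{lemma}[regularity of approximate solutions]\label{lem:approx}
Let $|x|=1$, and let $g$ be a $\tau$-approximate solution at $z=x+\ii\eta$.
Then $V:=\E\av{\im g(z)}$ and $T:=\eta\E\av{|g'(z)|}$ satisfy
\[ V\le C(1+\tau)\qquad\text{and}\qquad T\le C(\eta^{1/3}+\tau^{1/4}+\tau). \]
\end{lemma}

\begin{proof}
All functions are evaluated at $z$. Write $\chi(g_i)=(u_i,\beta_i)$, and let
\[ v_i:=\im g_i,\qquad p_i:=\im u_i,\qquad\zeta_i:=\beta_i/p_i,\qquad
F_{ij}:=s_{ij}|g_i||g_j|. \]
Then $|\zeta_i|\le1$ and $T=\E\av{v|\zeta|}\le V$.
For a random array $(f_{ij})$, put
\[ \pr{f_{ij}}:=\frac1n\sum_{i,j}\E[F_{ij}f_{ij}]. \]
This functional is positive, and it is unchanged if $i$ and $j$ are interchanged.

\emph{Step 1: three relations.} We have
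\[ r_i=1+zg_i+\sum_jF_{ij}u_iu_j,\qquad
\eta r_i'=\eta g_i+z|g_i|\beta_i+\sum_jF_{ij}(\beta_iu_j+u_i\beta_j). \]
It follows that
\begin{align*}
\im r_i&=xv_i+\eta\re g_i+\sum_jF_{ij}\im(u_iu_j),\\
\im(\bar u_ir_i)&=\eta|g_i|-p_i+\sum_jF_{ij}p_j,\\
\bar u_i\eta r_i'-\bar u_i^2\beta_ir_i
&=\eta|g_i|-\bar u_i^2\beta_i+\sum_jF_{ij}\beta_j.
\end{align*}
Multiplying $\phi$ by $\bar u$ or $\bar u^2\beta$ increases $\BL\phi$ by at most
a constant factor. Hence \eqref{eq:approx} gives, for $\phi\ge0$,
\begin{align}
\E\av{\phi v}&\le\eta\E\av{\phi|g|}+\pr{\phi_i|\im(u_iu_j)|}+C\tau\BL\phi,
\label{eq:rel1}\\
\pr{\phi_ip_j}&\le\E\av{\phi p}+C\tau\BL\phi,\label{eq:rel2}
\end{align}
and, for complex $\phi$,
\begin{equation}\label{eq:rel3}
\bigl|\pr{\phi_i\beta_j}-\E\av{\phi(\bar u^2\beta-\eta|g|)}\bigr|
\le C\tau\BL\phi.
\end{equation}

Take $\phi=1$ in \eqref{eq:rel1} and \eqref{eq:rel2}. Since
$|\im(u_iu_j)|\le p_i+p_j$, we get
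\[ V\le1+2\pr{p_j}+C\tau\le3+C\tau. \]
This is the first claim. It implies the second if $\eta\ge1$ or $\tau\ge1$.
From now on we assume $\eta,\tau<1$, so that $T\le V\le C$.

\emph{Step 2: an energy bound.} Let
\[
\cE:=\pr{p_ip_j|\zeta_j-\bar u_i^2\zeta_i|^2}
=2\pr{p_j|\beta_i|^2/p_i}-2\re\pr{u_i^2\bar\beta_i\beta_j}.
\]
The function $|\beta|^2/p$ has a bounded gradient on the convex cone
$\{|\beta|\le p,\ p>0\}$. We may therefore use $\phi=|\beta|^2/p$ in
\eqref{eq:rel2}. Using also $\phi=u^2\bar\beta$ in \eqref{eq:rel3}, and noting
that $\E\av{|\beta||g|}=T$, we obtain
\begin{equation}\label{eq:energy}
\cE\le2\E\av{|\beta|^2}-2\bigl(\E\av{|\beta|^2}-\eta T\bigr)+C\tau
=2\eta T+C\tau.
\end{equation}
Passing from $i$ to $j$ and back gives
\[
2|\zeta_i||\im(u_iu_j)|=|\zeta_i-\bar u_j^2\bar u_i^2\zeta_i|
\le|\zeta_i-\bar u_j^2\zeta_j|+|\zeta_j-\bar u_i^2\zeta_i|.
\]
By squaring and using the symmetry of $\pr{\cdot}$, we find
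\begin{equation}\label{eq:roundtrip}
\pr{p_ip_j|\zeta_i|^2|\im(u_iu_j)|^2}\le\cE.
\end{equation}

\emph{Step 3: conclusion.} Let $\theta:=(\eta T+\tau)^{1/4}$. We claim that
\begin{equation}\label{eq:claim}
T\le C(\sqrt\eta+\theta).
\end{equation}
This is clear if $\theta=0$ or $\theta\ge1$, so let $0<\theta<1$. Put
\[ \varphi(p):=\min\{1,(2-p/\theta)_+\},\qquad
\phi:=\frac{|\beta|}{\max\{p,\theta\}}+\varphi(p). \]
Then $|\zeta_i|\le\phi_i\le2$, with $\phi_i=|\zeta_i|$ when $p_i\ge2\theta$.
Also $\BL\phi\le C/\theta$, because $|\beta|\le p$.
By \eqref{eq:stieltjes}, we have $\eta\E\av{|g|}\le\sqrt{\eta V}$.
Since $\tau\le\theta^4$, relation \eqref{eq:rel1} gives
\[ T\le\E\av{\phi v}\le C\sqrt\eta+\pr{\phi_i|\im(u_iu_j)|}+C\theta. \]
We split the pairs $(i,j)$ in the middle term into two classes.

If $\min\{p_i,p_j\}\le2\theta$, then
\[ |\im(u_iu_j)|\le2\max\{p_i,p_j\}\le2\varphi(p_i/2)p_j+2\varphi(p_j/2)p_i. \]
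By \eqref{eq:rel2}, these pairs contribute at most
\[ 8\pr{\varphi(p_i/2)p_j}\le32\theta+C\tau/\theta\le C\theta. \]

For the other pairs, we have $\phi_i=|\zeta_i|$ and
$2/(p_ip_j)\le p_j/p_i^3+p_i/p_j^3$.
By the Cauchy--Schwarz inequality and \eqref{eq:roundtrip}, they contribute at
most
\[ \cE^{1/2}\,\pr{\max\{p_i,\theta\}^{-3}p_j}^{1/2}. \]
Here $\cE\le C\theta^4$ by \eqref{eq:energy}, while \eqref{eq:rel2} gives
\[ \pr{\max\{p_i,\theta\}^{-3}p_j}\le\theta^{-2}+C\tau\theta^{-4}
\le C\theta^{-2}. \]
So these pairs also contribute at most $C\theta$, and \eqref{eq:claim} follows.

Finally, $\theta\le(\eta T)^{1/4}+\tau^{1/4}$. By Young's inequality, the term
$C(\eta T)^{1/4}$ is at most $T/2$ plus a constant multiple of $\eta^{1/3}$.
Thus \eqref{eq:claim} implies $T\le C(\eta^{1/3}+\tau^{1/4})$.
\end{proof}

The solution of \eqref{eq:qve} is a $0$-approximate solution at every point.
Replacing $S$ by $S/x^2$ replaces $m(\omega)$ by $|x|m(|x|\omega)$.
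Hence Lemma~\ref{lem:approx} shows that, for every $S$,
\begin{equation}\label{eq:m_reg}
\av{|m'(x+\ii\eta)|}\le C|x|^{-4/3}\eta^{-2/3}\qquad(x\ne0,\ \eta>0).
\end{equation}

\section{Proof of regularity of the resolvent}\label{sec:entry}

From now on, $g_i:=G_{ii}$ and $v_i:=\im g_i$. We write $G^{(i)}$ for the
resolvent of the matrix with row and column $i$ deleted. We use the standard
identities
\begin{equation}\label{eq:ward}
G^{(i)}_{jj}=g_j-\frac{G_{ji}G_{ij}}{g_i}\quad(j\ne i),\qquad
\sum_j|G_{ij}|^2=\sum_j|G_{ji}|^2=\frac{v_i}\eta.
\end{equation}
Let $Q_{ij}:=\|G_{ij}\|^2+\|G_{ji}\|^2$. Since $G'=G^2$ and $\eta G$ has operator
norm at most $1$, the second identity gives
\begin{equation}\label{eq:Qsum}
\sum_jQ_{ij}\le8v_i/\eta.
\end{equation}

The next lemma plays the role of Gaussian integration by parts.
Its error involves only $Q_{ij}$, so it can be summed over $j$ without any bound
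on $g_i$ or $g_j$.

\begin{lemma}[averaging over one entry]\label{lem:entry}
Let $W_0$ be a nonrandom Hermitian matrix, let $i\ne j$ and $\gamma>0$, and let
$\xi$ be a complex random variable with $\E\xi=0$ and $|\xi|\le\gamma$.
Let $G$ be the resolvent of $W_0+\xi e_ie_j^*+\bar\xi e_je_i^*$.
There is a number $s\in\{0,\E|\xi|^2\}$ such that
\[
\bigl\|\E\bigl[\phi(\chi(g_i))\,(\xi G_{ji}+sg_ig_j)\bigr]\bigr\|
\le C\gamma^2\BL\phi\E Q_{ij}
\]
for all bounded Lipschitz $\phi\colon\cK\to\CC$.
The number $s$ is a measurable function of $W_0$ and $\E|\xi|^2$, and it does not
change when $(i,j,\xi)$ is replaced by $(j,i,\bar\xi)$.
\end{lemma}

\begin{proof}
Assume $\BL\phi\le1$, and write $\sigma^2:=\E|\xi|^2\le\gamma^2$ and $Q:=Q_{ij}$.
By the Schur complement formula,
\[
\begin{pmatrix}g_i&G_{ij}\\G_{ji}&g_j\end{pmatrix}^{-1}
=\begin{pmatrix}a_1&b+\xi\\c+\bar\xi&a_2\end{pmatrix},
\]
where $a_1,a_2,b,c$ are holomorphic on $\HH$ and do not depend on $\xi$.
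Let $D_\xi$ be the determinant of the right side, and let $H_\xi:=1/D_\xi$. Then
\[ g_i=a_2H_\xi,\qquad G_{ij}=-(b+\xi)H_\xi,\qquad G_{ji}=-(c+\bar\xi)H_\xi. \]
Moreover, $H_\xi=g_ig_j-G_{ij}G_{ji}=g_iG^{(i)}_{jj}$ is a product of two
Stieltjes transforms. So $\eta|H_\xi'|\le2|H_\xi|$ by \eqref{eq:stieltjes}, and
hence
\begin{equation}\label{eq:HD}
\|H_\xi\|\le3|H_\xi|,\qquad\|D_\xi\|\le3|D_\xi|.
\end{equation}
Here and below, absolute values of functions are taken at $z$.
Put $B:=\|b\|+\|c\|$ and $t:=|\xi|(B+|\xi|)$. Since
$D_0-D_\xi=\xi c+\bar\xi b+|\xi|^2$, we have
\begin{equation}\label{eq:Ddiff}
\|D_0-D_\xi\|\le t\le\gamma(B+\gamma).
\end{equation}

By \eqref{eq:HD}, we have $\|b+\xi\|\le3|D_\xi|\|G_{ij}\|$. Since $\xi$ is
centered,
\[ \E\|b+\xi\|^2\ge|b|^2+\sigma^2+\eta^2|b'|^2\ge\sigma^2+\|b\|^2/2. \]
The same bounds hold for $c+\bar\xi$ and $G_{ji}$. Together with
\eqref{eq:Ddiff}, they give
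\begin{equation}\label{eq:Qlower}
\E Q\ge\frac{B^2+\sigma^2}{36\,(|D_0|+\gamma(B+\gamma))^2}.
\end{equation}
We distinguish two cases. The distinction is symmetric in $i$ and $j$.

\emph{Case 1: $|D_0|<2\gamma(B+\gamma)$.} Take $s:=0$. Since
\[ \frac{B^2+\sigma^2}{(B+\gamma)^2}\ge\frac{B^2+\sigma^2}{2(B^2+\gamma^2)}
\ge\frac{\sigma^2}{2\gamma^2}, \]
inequality \eqref{eq:Qlower} gives $\sigma^2\le C\gamma^4\E Q$. Therefore
\[ \E\|\xi G_{ji}\|\le(\sigma^2\E Q)^{1/2}\le C\gamma^2\E Q. \]

\emph{Case 2: $|D_0|\ge2\gamma(B+\gamma)$.} Take $s:=\sigma^2$, and let
$h:=|H_0|$. Now \eqref{eq:Qlower} gives
\begin{equation}\label{eq:Qgood}
h^2(B^2+\sigma^2)\le81\E Q.
\end{equation}
By \eqref{eq:Ddiff} and \eqref{eq:HD}, we have $2h/3\le|H_\xi|\le2h$ and
\[ \|H_\xi/H_0-1\|=\|H_\xi(D_0-D_\xi)\|\le6ht. \]
Let $g_i^0:=a_2H_0$ be the value of $g_i$ for $\xi=0$.
Since $g_i=g_i^0H_\xi/H_0$ and $\|g_i^0\|\le2|g_i^0|$, the distance between
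$\chi(g_i)$ and $\chi(g_i^0)$ is
\[ \Bigl\|\frac{g_i}{|g_i|}-\frac{g_i^0}{|g_i^0|}\Bigr\|
\le\frac{3\|g_i-g_i^0\|}{|g_i|}\le Cht. \]
Thus $Z_\xi:=\phi(\chi(g_i))H_\xi$ satisfies $\|Z_\xi-Z_0\|\le Ch^2t$.
As $\sigma^2-\xi c-|\xi|^2$ has mean zero,
\[
\E\bigl[\phi(\chi(g_i))(\xi G_{ji}+\sigma^2H_\xi)\bigr]
=\E\bigl[(\sigma^2-\xi c-|\xi|^2)(Z_\xi-Z_0)\bigr].
\]
The seminorm of the right side is at most
\[ Ch^2\E[\sigma^2t+t^2]\le Ch^2\gamma^2(B^2+\sigma^2)\le C\gamma^2\E Q. \]
Here we used $\E t\le\sigma B+\sigma^2$, then
$\E t^2\le2\sigma^2B^2+2\gamma^2\sigma^2$, and finally \eqref{eq:Qgood}.
Since $\|g_ig_j-H_\xi\|=\|G_{ij}G_{ji}\|\le Q$, replacing $\sigma^2H_\xi$ by
$\sigma^2g_ig_j$ costs at most $\gamma^2\E Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
If $\Lambda_n=0$, then $W_n=0$ a.s., and both bounds follow from
$|G_{ii}|=1/|z|$ and $|G_{ii}'|=1/|z|^2$. So let $\Lambda_n>0$.
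Dividing $W_n$ by $|x|$ divides $\Lambda_n$ by $x^2$. We may therefore assume
$|x|=1$. Put $\delta:=\Lambda_n/\eta\le1$, and let $V$ and $T$ be as in
Lemma~\ref{lem:approx}.

Write $w_{ij}=a_{ij}+\xi_{ij}$ as in Lemma~\ref{lem:trunc}. For each $i\ne j$,
apply Lemma~\ref{lem:entry} conditionally on the $\sigma$-field
$\cG_{ij}=\cG_{ji}$ of that lemma, with $\xi=\xi_{ij}$ and $\gamma^2=8\Lambda_n$.
This produces random numbers $s_{ij}=s_{ji}\in[0,\gamma^2]$. Put $s_{ii}:=0$.
The identity $1+\omega g_i(\omega)=(W_nG(\omega))_{ii}$ gives
\[ r_i=\sum_ja_{ij}G_{ji}+\sum_{j\ne i}(\xi_{ij}G_{ji}+s_{ij}g_ig_j). \]
We bound the first sum by the Cauchy--Schwarz inequality and
Lemma~\ref{lem:trunc}, and the second by Lemma~\ref{lem:entry}.
By \eqref{eq:Qsum}, it follows that $g$ is a $\tau$-approximate solution at $z$
with
\[ \tau=C\bigl(\sqrt{\delta V}+\delta V\bigr). \]

Lemma~\ref{lem:approx} now gives $V\le C+C\sqrt\delta\,(1+V)$.
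Since $V$ is finite, there is an absolute constant $c_0\in(0,1)$ such that
$V\le C$ whenever $\delta\le c_0$. If $c_0<\delta\le1$, we apply this bound at
$x+\ii\eta/c_0$ and use $v_i(x+\ii\eta)\le c_0^{-1}v_i(x+\ii\eta/c_0)$.
This proves \eqref{eq:wegner}.

Consequently $\tau\le C\sqrt\delta$, and Lemma~\ref{lem:approx} gives
$T\le C(\eta^{1/3}+\delta^{1/8})$. This is \eqref{eq:reg}.
\end{proof}

\section{Proof of local convergence and delocalization}\label{sec:local}

Integrate \eqref{eq:reg} along a vertical segment. For $|x|\ge\kappa$ and
positive $\eta,\eta'$ with $\Lambda_n/\kappa\le\eta\le\eta'$, this gives
\begin{equation}\label{eq:two_scales}
\E\av{|g(x+\ii\eta)-g(x+\ii\eta')|}
\le C_\kappa\bigl[(\eta')^{1/3}+(\Lambda_n/\eta)^{1/8}\bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $f_n=\av g$ and $f$ be the Stieltjes transforms of $\mu_{W_n}$ and $\mu$.
For fixed $z\in\HH$, we have $f_n(z)\to f(z)$ and $f_n'(z)\to f'(z)$ in
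$L^1(\P)$. Since $\Lambda_n\to0$, inequality \eqref{eq:reg} gives
\[ |f'(x+\ii\eta)|\le C|x|^{-4/3}\eta^{-2/3}\qquad(x\ne0,\ \eta>0). \]
Hence $f$ extends continuously to $\HH\cup(\R\setminus\{0\})$. By Stieltjes
inversion, $\mu$ has the density $\rho:=\pi^{-1}\im f$ on $\R\setminus\{0\}$.
For $\kappa\le x<y$, integrate $f'$ along the other three sides of the square
with base $[x,y]$. This gives $|f(x)-f(y)|\le C_\kappa|x-y|^{1/3}$.
The negative half-line is treated in the same way.

By compactness and the continuity of $\rho$, it suffices to prove
\eqref{eq:local} at points $x_n\to x\ne0$, possibly along a subsequence.
Fix $\omega\in\HH$ and $\eta'>0$, and put $x_n':=x_n+\eta_n\re\omega$.
By \eqref{eq:two_scales} with $\kappa=|x|/2$,
\[ \limsup_{n\to\infty}\E|f_n(x_n+\eta_n\omega)-f_n(x_n'+\ii\eta')|
\le C_\kappa(\eta')^{1/3}. \]
Also $f_n(x_n'+\ii\eta')\to f(x+\ii\eta')$ in $L^1(\P)$, because
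$|f_n'|\le(\eta')^{-2}$ on the line $\R+\ii\eta'$. Letting $\eta'\to0$, we get
$f_n(x_n+\eta_n\omega)\to f(x)$ in $L^1(\P)$. In terms of the rescaled measures
$\nu_n(A):=\eta_n^{-1}\mu_{W_n}(x_n+\eta_nA)$, this implies
\begin{equation}\label{eq:poisson}
\int_\R\im\frac1{t-\omega}\,\nu_n(dt)\to\pi\rho(x)
\qquad\text{in $L^1(\P)$, for every $\omega\in\HH$.}
\end{equation}

Every subsequence has a further subsequence along which, almost surely,
\eqref{eq:poisson} holds for all $\omega$ with rational coordinates.
Taking $\omega=\ii$ shows that the measures $\nu_n(dt)/(1+t^2)$ then have bounded
mass on the compact space $\R\cup\{\infty\}$. By uniqueness in the Herglotz
representation of the constant function $\pi\rho(x)$, their only weak limit point
is $\rho(x)\,dt/(1+t^2)$. Therefore $\nu_n([-1,1])\to2\rho(x)$ in probability.
Finally, $\nu_n([-1,1])$ is at most twice the integral in \eqref{eq:poisson} with
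$\omega=\ii$. It is thus uniformly integrable, and the convergence holds in
$L^1(\P)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deloc}]
The left side is at most $1$, and it vanishes unless $0<N\Lambda_n<1$.
We may thus assume this, and that $N$ is large in terms of $\kappa$. Put
\[ L:=N^{3/11},\qquad\eta:=N\Lambda_n/L,\qquad\eta':=4/L. \]
Then $2\Lambda_n/\kappa\le\eta\le\min\{\eta',\kappa/2\}$.

Fix $i$. Let $J$ be the set of $k$ with $\kappa\le|\lambda_k|\le1/\kappa$ and
$|\psi_k(i)|^2>N\Lambda_n$, and let
\[ \Psi(x):=\frac1{2\eta}\sum_{k\in J}|\psi_k(i)|^2\I\{|x-\lambda_k|\le\eta\}. \]
By the spectral theorem, $\Psi(x)\le v_i(x+\ii\eta)$. Where $\Psi(x)>0$, we have
$\Psi(x)>L/2\ge2|g_i(x+\ii\eta')|$. Hence
\[
\sum_{k\in J}|\psi_k(i)|^2=\int_\R\Psi(x)\,dx
\le2\int_{\kappa/2\le|x|\le2/\kappa}|g_i(x+\ii\eta)-g_i(x+\ii\eta')|\,dx.
\]
Average over $i$, take expectations, and apply \eqref{eq:two_scales} with
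$\kappa/2$ in place of $\kappa$. Both $(\eta')^{1/3}$ and
$(\Lambda_n/\eta)^{1/8}$ are at most $2N^{-1/11}$.
\end{proof}

\section{Comparison with the quadratic vector equation}\label{sec:qve}

Because of \eqref{eq:m_reg} and \eqref{eq:two_scales}, it is enough to compare
$g$ and $m$ on a coarse scale, where we can afford to lose powers of $\eta$.
The next lemma is an averaged form of the hyperbolic contraction argument used
for such equations in \cite{KLW13}.

\begin{lemma}[coarse stability]\label{lem:stab}
Let $S$ be symmetric with nonnegative entries, and let $m$ solve \eqref{eq:qve}
at a point $z$ with $\eta=\im z\le1$. For $f\in\HH^n$ with $|f_i|\le1/\eta$,
put $d_i:=-1/f_i-z-(Sf)_i$. Then
\[ \av{|f-m|}\le\eta^{-2}\av{|d|}
+2\eta^{-5/2}\bigl((1+\av{S\I})\av{|d|}\bigr)^{1/2}. \]
\end{lemma}

\begin{proof}
Put
\[ \Delta_i:=|f_i-m_i|,\quad y_i:=\im(-1/f_i),\quad
\tilde y_i:=\im(-1/m_i),\quad\alpha_i:=\sqrt{\im f_i\im m_i}. \]
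Then $\alpha_i=|f_im_i|\sqrt{y_i\tilde y_i}$. Subtracting the equations for $f$
and $m$ gives $f_i-m_i=f_im_i((S(f-m))_i+d_i)$, and so
\[ \sqrt{y_i\tilde y_i}\,\Delta_i\le\alpha_i(S\Delta)_i+\alpha_i|d_i|. \]
Their imaginary parts give $\eta+(S\im f)_i\le y_i+|d_i|$ and
$\eta+(S\im m)_i=\tilde y_i$. By the Cauchy--Schwarz inequality,
\[ \eta+(S\alpha)_i\le\sqrt{y_i\tilde y_i}+\sqrt{|d_i|\tilde y_i}. \]
Multiply this by $\Delta_i$, use the preceding display, and average over $i$.
The terms $\av{\Delta\,S\alpha}$ and $\av{\alpha\,S\Delta}$ cancel, leaving
\[ \eta\av\Delta\le\av{\alpha|d|}+\av{\Delta\sqrt{|d|\tilde y}}. \]
It remains to use $\alpha_i\le1/\eta$, $\Delta_i\le2/\eta$, and
$\av{\tilde y}\le(1+\av{S\I})/\eta$.
\end{proof}

We also need Davis's inequality \cite{Dav70}: integrable martingale differences
$X_k$ satisfy
\begin{equation}\label{eq:davis}
\E\Bigl|\sum_kX_k\Bigr|\le C\E\Bigl(\sum_k|X_k|^2\Bigr)^{1/2}.
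\end{equation}
It holds in Euclidean spaces with a constant independent of the dimension. To see
this, apply the scalar case to inner products with an independent standard
Gaussian vector, and use Jensen's inequality on the right side.

\begin{lemma}[comparison on coarse scales]\label{lem:coarse}
Let $W_n$ be conditionally centered with $\E\tr W_n^2\le n$, and let $m$ be
either of the solutions in Theorem~\ref{thm:qve}. If $0<\eta=\im z\le1$, then
\[ \E\av{|g(z)-m(z)|}\le C\Lambda_n^{1/4}\eta^{-3}. \]
\end{lemma}

\begin{proof}
Let $M_i:=\max_j|w_{ij}|$. The definition of $\Lambda_n$ gives
$\E\av{M^2}\le\Lambda_n\le1$.
First take $s_{ij}=|w_{ij}|^2$, so that $S\I=R$, and let $f=g$ in
Lemma~\ref{lem:stab}. By the Schur complement formula and \eqref{eq:ward},
\[
d_i=-w_{ii}-\sum_j|w_{ij}|^2\frac{G_{ji}G_{ij}}{g_i}
+\sum_{\substack{j,k\ne i\\j\ne k}}w_{ij}G^{(i)}_{jk}w_{ki}.
\]
The first two terms are bounded in modulus by $M_i$ and $M_i^2/\eta$.

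Given the entries outside row and column $i$, the variables $w_{ij}$ with
$j\ne i$ are martingale differences in any order. Apply \eqref{eq:davis} to the
sum over $k$ in increasing order, and then to the vector-valued sum over $j$ in
decreasing order. With all indices different from $i$, this gives
\begin{align*}
\E\Bigl|\sum_{j<k}w_{ij}G^{(i)}_{jk}w_{ki}\Bigr|
&\le C\E\Bigl(\sum_k\Bigl|\sum_{j<k}w_{ij}G^{(i)}_{jk}w_{ki}\Bigr|^2
\Bigr)^{1/2}\\
&\le C\E\Bigl(\sum_{j<k}|w_{ij}|^2|G^{(i)}_{jk}|^2|w_{ki}|^2\Bigr)^{1/2}
\le\frac C\eta\E\bigl[M_i\sqrt{R_i}\bigr].
\end{align*}
The terms with $j>k$ satisfy the same bound. Since $\E\av R\le1$, we conclude
that $\E\av{|d|}\le C\sqrt{\Lambda_n}/\eta$. The claim follows from
Lemma~\ref{lem:stab} and the Cauchy--Schwarz inequality.

Now assume that the entries are independent. Split $|w_{ij}|^2$ according to
whether $|w_{ij}|\le\eps$. Using a variance bound for the small parts and the
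triangle inequality for the large parts, we get, for nonrandom $|c_j|\le1$,
\[
\E\Bigl|\sum_j(|w_{ij}|^2-\E|w_{ij}|^2)c_j\Bigr|
\le\eps\sqrt{\E R_i}+2\sum_j\E[|w_{ij}|^2;|w_{ij}|>\eps].
\]
Averaging over $i$ and choosing $\eps$ gives
\begin{equation}\label{eq:row_conc}
\E\av{|(S-\E S)c|}\le C\sqrt{\Lambda_n}.
\end{equation}
Apply Lemma~\ref{lem:stab} with the same $S$, taking for $f$ the solution of
\eqref{eq:qve} for the matrix $\E S$. Then $d=(\E S-S)f$, so again
$\E\av{|d|}\le C\sqrt{\Lambda_n}/\eta$. Thus the two solutions differ by at most
$C\Lambda_n^{1/4}\eta^{-3}$ on average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qve}]
Let $\eta':=\max\{\eta,\Lambda_n^{3/40}\}$. Lemma~\ref{lem:coarse} gives
$\E\av{|g-m|}\le C\Lambda_n^{1/40}$ at $x+\ii\eta'$. If $\eta'=\eta$, we are
done. Otherwise $(\eta')^{1/3}=\Lambda_n^{1/40}$, and we pass from $\eta'$ to
$\eta$ by using \eqref{eq:two_scales} for $g$ and integrating \eqref{eq:m_reg}
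for $m$.
\end{proof}

\section{Proof of necessity and sufficiency}\label{sec:sc}

Here we prove Corollary~\ref{cor:sc}. Let $m$ solve \eqref{eq:qve} with
$s_{ij}=|w_{ij}|^2$, and let $\msc$ be the Stieltjes transform of $\musc$, which
satisfies $-1/\msc=z+\msc$. By \eqref{eq:ui}, the sequence $\E\av R$ is bounded.
Applying Lemma~\ref{lem:coarse} to a constant multiple of $W_n$, we get
\begin{equation}\label{eq:g_m}
\E\av{|g(z)-m(z)|}\to0\qquad\text{whenever $0<\im z\le1$.}
\end{equation}

\emph{(1) implies (3).} Take $f_i=\msc(z)$ in Lemma~\ref{lem:stab}. Then
$d_i=(1-R_i)\msc(z)$, so (1) gives $\E\av{|m(z)-\msc(z)|}\to0$ for $0<\im z\le1$.
With \eqref{eq:g_m}, this shows that $\mu_{W_n}\tto\musc$ in probability.
Now apply Theorem~\ref{thm:local}.

\emph{(3) implies (2).} Take $\eta_n=\sqrt{\Lambda_n}+1/n$, and integrate
\eqref{eq:local} against a continuous function $\varphi$ with compact support in
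$\R\setminus\{0\}$. Since $\varphi$ is uniformly continuous, we obtain
$\int\varphi\,d\E\mu_{W_n}\to\int\varphi\,d\musc$.
As $\musc(\R\setminus\{0\})=1$, this implies (2).

\emph{(2) implies (1).} The argument is a resolvent counterpart of the comparison
of second and fourth moments in \cite{Chi21}.
By \eqref{eq:g_m} and Vitali's theorem, $\E\av m\to\msc$ locally uniformly on
$\HH$, and so do the derivatives.
Uniqueness in \eqref{eq:qve} shows that $m(\ii\eta)=\ii q(\eta)$, where $q_i>0$
and $1/q_i=\eta+(Sq)_i$. From now on, $q$ and its derivative $q'$ are evaluated
at $\eta=1$. With $q_*:=(\sqrt5-1)/2$ and $c:=q_*/(2-q_*)$, the equation for
$\msc$ gives
\begin{equation}\label{eq:q_limits}
\E\av q\to q_*,\qquad-\E\av{q'}\to cq_*.
\end{equation}

The symmetric matrix $F:=(q_is_{ij}q_j)$ has nonnegative entries and row sums
$1-q_i<1$. Hence $I+F$ is positive definite and $(I+F)^{-1}\ge I/2$.
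Differentiating the equation for $q$ gives $-q'=q\,(I+F)^{-1}q$. Consider the
vector
\[ e:=q-c(I+F)\I=(1+c)(q-q_*\I). \]
We have
\[ \tfrac12\av{e^2}\le\av{e\,(I+F)^{-1}e}=-\av{q'}-2c\av q+c^2(2-\av q). \]
By \eqref{eq:q_limits}, the expectation of the right side tends to
$cq_*-2cq_*+cq_*=0$.

Thus $q_i\to q_*$ in probability, when $i$ is chosen uniformly from
$\{1,\ldots,n\}$. It follows that $(Sq)_i=1/q_i-1\to q_*$ in probability.
Since $0<q_j\le1$, condition \eqref{eq:ui} also gives
\[ \E\av{|Sq-q_*R|}\le\E\av{R\,|q-q_*|}\to0. \]
Therefore $R_i\to1$ in probability, and \eqref{eq:ui} turns this into (1).

\emph{Independent entries.} Assume the hypotheses of Theorem~\ref{thm:chin}.
We claim that \eqref{eq:ui} holds with $\E R_i$ in place of $R_i$. Otherwise
there are $a>0$ and $L_n\to\infty$ such that, along a subsequence, the numbers
$\E R_i$ exceeding $L_n$ sum to at least $an$. Some $an/L_n+1$ or fewer of them
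already sum to at least $an$, which contradicts \eqref{eq:margin}.
In particular $\E\av R$ is bounded, and \eqref{eq:row_conc} gives
$\E\av{|R-\E R|}\to0$. This proves \eqref{eq:ui}, and shows that (1) is
equivalent to \eqref{eq:row_var}. \qed

\appendix
\section{Truncation}\label{app:trunc}

Discarding the large entries would destroy conditional centering.
We condition on them instead.

\begin{lemma}[conditional truncation]\label{lem:trunc}
Let $W_n$ be conditionally centered with $\Lambda_n>0$. There are random
Hermitian matrices $(a_{ij})$ and $(\xi_{ij})$ with $w_{ij}=a_{ij}+\xi_{ij}$ and
$\xi_{ii}=0$, and $\sigma$-fields $\cG_{ij}=\cG_{ji}\supset\cF_{ij}$ for
$i\ne j$, such that
\begin{enumerate}
\item $a_{ij}$ is $\cG_{ij}$-measurable, $\E[\xi_{ij}\mid\cG_{ij}]=0$, and
$|\xi_{ij}|^2\le8\Lambda_n$ for $i\ne j$;
\item $\frac1n\sum_{i,j}\E|a_{ij}|^2\le4\Lambda_n$.
\end{enumerate}
\end{lemma}

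\begin{proof}
Choose $\eps$ for which the expression defining $\Lambda_n$ is at most
$2\Lambda_n$. Put $a_{ii}:=w_{ii}$. For $i\ne j$, let $\cG_{ij}$ be generated by
$\cF_{ij}$ and $w_{ij}\I\{|w_{ij}|>\eps\}$, and put
$a_{ij}:=\E[w_{ij}\mid\cG_{ij}]$.

Fix $i\ne j$, and write
\[ A:=\{|w_{ij}|\le\eps\},\qquad P:=\P(A\mid\cF_{ij}),\qquad
\ell:=\E[|w_{ij}|^2\I_{A^c}\mid\cF_{ij}]. \]
On $A^c$ we have $a_{ij}=w_{ij}$. On $A$ we have
$a_{ij}=\alpha:=\E[w_{ij}\I_A\mid\cF_{ij}]/P$, where $\alpha:=0$ if $P=0$.
Since $|\alpha|\le\eps$, we get $|\xi_{ij}|\le2\eps$, and (1) follows.

Conditional centering gives $P\alpha=-\E[w_{ij}\I_{A^c}\mid\cF_{ij}]$, and hence
$P^2|\alpha|^2\le(1-P)\ell$. Also $(1-P)|\alpha|^2\le(1-P)\eps^2\le\ell$. Thus
\[ P|\alpha|^2=P^2|\alpha|^2+P(1-P)|\alpha|^2\le\ell, \]
and so $\E|a_{ij}|^2\le2\E[|w_{ij}|^2;|w_{ij}|>\eps]$. On the diagonal,
$\E|a_{ii}|^2\le\eps^2+\E[|w_{ii}|^2;|w_{ii}|>\eps]$. Summing these bounds
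gives (2).
\end{proof}

\end{document}
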